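\documentclass[journal,10pt,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{assumption}{Assumption}
\newcommand{\tp}{^{\mathrm{T}}}
\newcommand{\E}{\mathrm{E}}

\begin{document}
\title{Covariance-Intersection-based Distributed Kalman Filtering: Short Proofs of Stability and Periodic Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives short, self-contained proofs of the three theorems of Hu, Chen, Sun and Yu on covariance-intersection (CI)-based distributed Kalman filtering. As in their work, the parameters are uniformly bounded, the dynamics and noise covariances are uniformly invertible, and the directed graph need not be connected. For the general time-varying case, a scalar inequality shows that a node is stable if the plant is uniformly observable from the nodes that jointly reach it. For the periodic case, when this holds at every node, a one-step comparison of two solutions shows that the covariances converge to the unique periodic solution. The same estimate makes the closed loop Schur stable and gives explicit geometric rates. Each node is taken to include its own estimate in the fusion. The original proof uses this convention tacitly, and an example shows that stability and convergence can fail without it.
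\end{abstract}

\begin{IEEEkeywords}
Distributed Kalman filtering, covariance intersection (CI), coupled Riccati equations, periodic systems, contraction.
\end{IEEEkeywords}

\section{Introduction}
The nodes of a sensor network rarely know how their estimation errors are correlated. The covariance intersection (CI) rule \cite{Julier} fuses estimates without this knowledge and still returns a valid bound on the error covariance. Alternating a local Kalman filter with CI fusion gives the distributed filter of \cite{Battistelli}. Its covariances obey Riccati equations coupled through matrix harmonic means. Since no single node need observe the plant, the classical Riccati theory cannot be applied node by node.

The long-run behavior of these equations has been studied in several settings. In \cite{Battistelli}, boundedness was derived from network connectivity and collective observability. Switching graphs were treated in \cite{Wang} and \cite{He}. For time-invariant systems with a primitive weight matrix, \cite{Qian} proved convergence by building a fixed point monotonically and expanding the difference of two solutions over all paths of the graph. Hu, Chen, Sun and Yu \cite{Hu} worked without connectivity. They proved a nodewise bound for time-varying systems, then periodic convergence and closed-loop stability for periodic systems. Their convergence proof treats zero and large initial information separately, dominates the recursion by an affine one with frozen gains, invokes a stability criterion for positive operators, and ends with a sandwich argument.

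For a single Kalman filter, Bougerol \cite{Bougerol} replaced such multi-stage arguments by contraction in a Riemannian metric. Versions for the Thompson metric are given in \cite{Liverani,Lee}, and contraction was applied to a different distributed filter in \cite{Marelli}. We use an elementary form of that idea which passes through CI fusion: prediction shrinks the relative gap between two covariances, and neither correction nor fusion can enlarge it.

Under the parameter bounds of \cite{Hu}, and with a self-loop at each node (see Remark~\ref{rem:loops}), this paper contributes the following:
\begin{itemize}
\item The nodewise bound \cite[Theorem 1]{Hu} is proved by following a scalar quantity along one route at a time. No products of weight matrices or enumeration of paths are needed.
\item Periodic convergence and uniqueness \cite[Theorem 2]{Hu} are proved by comparing a solution with its own shift by one period. This is the main simplification. The same estimate yields Schur stability \cite[Theorem 3]{Hu}, and both results acquire explicit rates.
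\end{itemize}

\textbf{Notations:} For symmetric matrices, $X\geq Y$ ($X>Y$) says that $X-Y$ is positive semi-definite (definite). We use freely that $X\geq Y>0$ implies $X^{-1}\leq Y^{-1}$. The symbols $\|\cdot\|$, $\rho(\cdot)$, $\mathrm{Tr}(\cdot)$ and $\E[\cdot]$ denote the Euclidean or spectral norm, spectral radius, trace and expectation. Direct sums and Kronecker products are written $\oplus$ and $\otimes$.

\section{Problem Formulation}
\subsection{System description}
The nodes $i\in\mathbb{N}\triangleq\{1,\dots,N\}$ observe a state $x(k)\in\mathbb{R}^n$ according to
\begin{align}
x(k)&=A(k-1)x(k-1)+w(k-1),\\
z_i(k)&=C_i(k)x(k)+v_i(k),\quad k\geq1.
\end{align}
The noises $w(k)$ and $v_i(k)$ are zero-mean and white, with covariances $Q(k)>0$ and $R_i(k)>0$. They are uncorrelated with each other and with $x(0)$.

At time $k\geq1$ the network is a directed graph $\mathbb{G}(k)=(\mathbb{N},\mathbb{E}(k))$, where $(j,i)\in\mathbb{E}(k)$ means that node $i$ uses the estimate of node $j$. Every node uses its own estimate, so $(i,i)\in\mathbb{E}(k)$. The edges carry prescribed weights $\pi_{ji}(k)\geq0$, with $\sum_j\pi_{ji}(k)=1$ and $\pi_{ji}(k)=0$ for $(j,i)\notin\mathbb{E}(k)$.

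Node $j$ \emph{jointly reaches} node $i$ if, for some $\nu\geq1$, every union of $\nu$ consecutive graphs contains a path from $j$ to $i$. The set of such nodes $j$ is denoted by $\mathbb{R}_i$, and $[C(k)]_{\mathbb{R}_i}$ is the stack of the matrices $C_j(k)$, $j\in\mathbb{R}_i$. A \emph{route} from $j$ to $i$ over $[t,k]$ is a sequence of nodes $j=j_{t-1},j_t,\dots,j_k=i$ with $(j_{\tau-1},j_\tau)\in\mathbb{E}(\tau)$ for $t\leq\tau\leq k$.

\subsection{CI-based distributed Kalman filtering}
We state the filter of \cite{Hu} in information form. Our $\bar P_i(k)$, $P_i(k)$ and $\hat P_i(k)$ are the matrices $P_i(k|k-1)$, $P_i(k|k)$ and $\hat P_i(k|k)$ of that paper. Put $\Omega_i(k)\triangleq C_i(k)\tp R_i(k)^{-1}C_i(k)$.

Step 0 (Initialization). Node $i$ starts from $\hat x_i(0)$ and $\hat P_i(0)\geq0$. The error $\hat e_i(0)=x(0)-\hat x_i(0)$ is uncorrelated with the noises, and $\E[\hat e_i(0)\hat e_i(0)\tp]\leq\hat P_i(0)$.

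Step 1 (Local Estimation). With $\bar x_i(k)=A(k-1)\hat x_i(k-1)$ and $K_i(k)=P_i(k)C_i(k)\tp R_i(k)^{-1}$, node $i$ computes
\begin{align}
\bar P_i(k)&=A(k-1)\hat P_i(k-1)A(k-1)\tp\nonumber\\
&\quad+Q(k-1),\label{eq:pred}\\
P_i(k)^{-1}&=\bar P_i(k)^{-1}+\Omega_i(k),\label{eq:corr}\\
x_i(k)&=\bar x_i(k)+K_i(k)\big(z_i(k)-C_i(k)\bar x_i(k)\big).\nonumber
\end{align}

Step 2 (Exchange and Fusion). Node $i$ forms
\begin{equation}\label{eq:fuse}
\hat P_i(k)^{-1}=\sum_{j\in\mathbb{N}}\pi_{ji}(k)P_j(k)^{-1}
\end{equation}
and $\hat x_i(k)=\sum_jW_{ij}(k)x_j(k)$, where $W_{ij}(k)\triangleq\pi_{ji}(k)\hat P_i(k)P_j(k)^{-1}$.

A \emph{solution} is a sequence $\hat P(k)=\hat P_1(k)\oplus\dots\oplus\hat P_N(k)$ generated by \eqref{eq:pred}--\eqref{eq:fuse} from arbitrary $\hat P_i(0)\geq0$. Because $Q(k)>0$, all three covariances are positive definite for $k\geq1$.

Since $I-K_iC_i=P_i\bar P_i^{-1}$ and $\sum_jW_{ij}=I$, the errors $e_i=x-x_i$ and $\hat e_i=x-\hat x_i$ satisfy, for $k\geq1$,
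\begin{align}
e_i(k)&=P_i(k)\bar P_i(k)^{-1}\big(A(k-1)\hat e_i(k-1)\nonumber\\
&\quad+w(k-1)\big)-K_i(k)v_i(k),\label{eq:err}\\
\hat e_i(k)&=\sum_{j\in\mathbb{N}}W_{ij}(k)e_j(k).\label{eq:errhat}
\end{align}

\subsection{Problems of interest}
We seek direct answers to two questions:
\begin{itemize}
\item When is $\hat P_i(k)$ eventually bounded, uniformly in the initial condition?
\item For periodic parameters, do all solutions approach one periodic solution with a stable closed loop?
\end{itemize}
Theorems 1--3 below carry the same numbers as in \cite{Hu}.

\begin{remark}\label{rem:loops}
The model in \cite{Hu} permits self-loops without expressly requiring them. However, the proof of \cite[Lemma A.1]{Hu} lets information wait at a node until the next edge of a path becomes active, and waiting uses a self-loop. Section~\ref{sec:ex} shows that Theorems 1 and 2 are false if the convention is simply dropped. Remark~\ref{rem:noloops} covers graphs without self-loops.
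\end{remark}

\section{The General Time-Varying Case}
Call $\xi$ a \emph{free trajectory} if $\xi(t+1)=A(t)\xi(t)$ for all $t\geq0$. The usual lower bound on the observability Gramian then reads as follows.

\begin{definition}\label{def:obs}
The pair $([C(k)]_{\mathbb{R}_i},A(k))$ is uniformly observable if there are $o>0$ and an integer $\mu\geq1$ such that every free trajectory satisfies
\[
\sum_{t=k}^{k+\mu-1}\sum_{j\in\mathbb{R}_i}\|C_j(t)\xi(t)\|^2\geq o\|\xi(k)\|^2,\quad k\geq1.
\]
\end{definition}

\begin{assumption}\label{as:bounds}
For some positive constants, the following bounds hold at all times and all nodes:
\begin{gather*}
a_lI\leq A(k)A(k)\tp\leq a_uI,\quad q_lI\leq Q(k)\leq q_uI,\\
C_i(k)C_i(k)\tp\leq c_uI,\quad r_lI\leq R_i(k)\leq r_uI,\\
\pi_{ji}(k)\geq\pi_l\ \text{ for }(j,i)\in\mathbb{E}(k).
\end{gather*}
\end{assumption}

This is \cite[Assumption 1]{Hu}, with the constants made common to the finitely many nodes. It gives $\bar P_i(k)^{-1}\leq I/q_l$ and $\Omega_i(k)\leq(c_u/r_l)I$. By \eqref{eq:corr} and \eqref{eq:fuse}, every solution therefore obeys
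\begin{equation}\label{eq:lower}
\hat P(k)\geq p_lI\ \ (k\geq1),\quad p_l\triangleq(1/q_l+c_u/r_l)^{-1}.
\end{equation}

\subsection{Stability analysis}
The idea is to measure how much information each node has about one free trajectory. Every edge passes on a fixed fraction of this number, so a single route suffices to deliver any given measurement to node $i$.

\begin{theorem}\label{th:1}
Let Assumption~\ref{as:bounds} hold, and let $i$ be a node for which $([C(k)]_{\mathbb{R}_i},A(k))$ is uniformly observable. There are finite constants $p_{u,i}$ and $k_i\geq1$, independent of $\hat P(0)\geq0$, such that
\begin{equation}\label{eq:th1}
\E[\|\hat e_i(k)\|^2]\leq\mathrm{Tr}(\hat P_i(k))\leq p_{u,i},\quad k\geq k_i.
\end{equation}
The second inequality holds for every solution.
\end{theorem}

\begin{IEEEproof}
The first inequality follows from Lemma~\ref{lem:ci}(ii) in the Appendix. For the second, \eqref{eq:lower} gives $A(k)\hat P_h(k)A(k)\tp\geq(a_lp_l/q_u)Q(k)$ for every node $h$ and $k\geq1$. Hence, with $\gamma\triangleq a_lp_l/(a_lp_l+q_u)$,
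\begin{equation}\label{eq:gamma}
A(k)\hat P_h(k)A(k)\tp\geq\gamma\bar P_h(k+1),
\end{equation}
that is, $A(k)\tp\bar P_h(k+1)^{-1}A(k)\geq\gamma\hat P_h(k)^{-1}$.

Fix a free trajectory $\xi$ and set
\[
V_h(t)\triangleq\xi(t)\tp\hat P_h(t)^{-1}\xi(t),\quad y_h(t)\triangleq\|C_h(t)\xi(t)\|^2.
\]
Let $t\geq2$ and $(h,g)\in\mathbb{E}(t)$. Keeping one term of \eqref{eq:fuse} gives $\hat P_g(t)^{-1}\geq\pi_l\big(\bar P_h(t)^{-1}+\Omega_h(t)\big)$. Therefore
\begin{equation}\label{eq:edge}
V_g(t)\geq\beta\big(V_h(t-1)+y_h(t)\big),
\end{equation}
where $\beta\triangleq\pi_l\min\{\gamma,1/r_u\}<1$. Chaining \eqref{eq:edge} along a route from $j$ to $i$ over $[t,k]$ yields $V_i(k)\geq\beta^{k-t+1}y_j(t)$.

By Lemma~\ref{lem:route} in the Appendix, there is a constant $d$ such that this route exists whenever $j\in\mathbb{R}_i$ and $k-t\geq d$. Put $s\triangleq d+\mu$ and let $k\geq k_i\triangleq s+2$. Then $V_i(k)\geq\beta^{s+1}y_j(t)$ for all $j\in\mathbb{R}_i$ and $k-s\leq t<k-d$. Adding these at most $N\mu$ inequalities and using Definition~\ref{def:obs}, we obtain
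\[
N\mu V_i(k)\geq o\beta^{s+1}\|\xi(k-s)\|^2\geq o\beta^{s+1}a_u^{-s}\|\xi(k)\|^2.
\]
The vector $\xi(k)$ is arbitrary because every $A(t)$ is invertible. Thus \eqref{eq:th1} holds with $p_{u,i}=nN\mu a_u^s/(o\beta^{s+1})$.
\end{IEEEproof}

\begin{remark}
Inequality \eqref{eq:gamma} and its combination with observability go back to \cite{Battistelli}, and are also the basis of the bounds in \cite{He,Hu}. The proof above is a scalar, single-route version of that argument.
\end{remark}

\subsection{Forgetting of the initial condition}
The lower bound \eqref{eq:lower} produced \eqref{eq:gamma}. An upper bound produces the reverse inequality, and all remaining results rest on it.

\begin{lemma}\label{lem:forget}
Let Assumption~\ref{as:bounds} hold. Suppose that two solutions satisfy $\hat P(k)\leq p_uI$ and $\hat P'(k)\leq p_uI$ for all $k\geq k_0$, where $k_0\geq1$. Put $\lambda\triangleq a_up_u/(a_up_u+q_l)<1$. Then, for $k\geq k_0$ and $i\in\mathbb{N}$,
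\begin{align}
A(k)\hat P_i(k)A(k)\tp&\leq\lambda\bar P_i(k+1),\label{eq:lambda}\\
\|\hat P'(k)-\hat P(k)\|&\leq(p_u^2/p_l)\lambda^{k-k_0}.\label{eq:forget}
\end{align}
\end{lemma}

\begin{IEEEproof}
We have $A(k)\hat P_i(k)A(k)\tp\leq(a_up_u/q_l)Q(k)$, which by \eqref{eq:pred} is equivalent to \eqref{eq:lambda}.

Suppose that $\hat P'(k)\leq(1+c)\hat P(k)$ for some $c\geq0$ and $k\geq k_0$. By \eqref{eq:pred} and \eqref{eq:lambda}, at every node,
\begin{align*}
\bar P_i'(k+1)&\leq\bar P_i(k+1)+cA(k)\hat P_i(k)A(k)\tp\\
&\leq(1+\lambda c)\bar P_i(k+1).
\end{align*}
Invert this inequality and add $\Omega_i\leq(1+\lambda c)\Omega_i$ to get
\[
P_i(k+1)^{-1}\leq(1+\lambda c)P_i'(k+1)^{-1}.
\]
Averaging as in \eqref{eq:fuse} and inverting again gives
\begin{equation}\label{eq:step}
\hat P'(k+1)\leq(1+\lambda c)\hat P(k+1).
\end{equation}
By \eqref{eq:lower}, we may start at $k_0$ with $c=p_u/p_l$. Induction then gives $\hat P'(k)-\hat P(k)\leq(p_u^2/p_l)\lambda^{k-k_0}I$. Exchanging the two solutions proves \eqref{eq:forget}.
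\end{IEEEproof}

If the observability condition holds at every node, Theorem~\ref{th:1} shows that Lemma~\ref{lem:forget} applies to \emph{every} pair of solutions, with
\begin{equation}\label{eq:const}
p_u=\max_{i\in\mathbb{N}}p_{u,i},\quad k_0=\max_{i\in\mathbb{N}}k_i.
\end{equation}
The initial covariances are then forgotten geometrically, whether or not the system is periodic.

\section{The Periodic Time-Varying Case}
\begin{assumption}\label{as:per}
The sequences $A$, $Q$, $C_i$, $R_i$, $\mathbb{G}$ and $\pi_{ji}$ have a common period $T\geq1$.
\end{assumption}

Let $\mathbb{T}\triangleq\{0,\dots,T-1\}$ and $\bar A(k)\triangleq I_N\otimes A(k)$. For an $Nn\times Nn$ matrix $X>0$, not necessarily block diagonal, let $M_{jh}$ be the $n\times n$ blocks of
\[
M=\big(\bar A(k)X^{-1}\bar A(k)\tp+I_N\otimes Q(k)\big)^{-1}+\bigoplus_{j}\Omega_j(k+1),
\]
and define
\begin{align}
\mathcal{L}_k(X)&\triangleq\bigoplus_{i}\sum_{j,h}\sqrt{\pi_{ji}(k+1)\pi_{hi}(k+1)}\,M_{jh},\\
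\hat{\mathcal{L}}_\vartheta&\triangleq\mathcal{L}_{\vartheta+T-1}\circ\dots\circ\mathcal{L}_\vartheta,\quad\vartheta\in\mathbb{T}.
\end{align}
By the Woodbury identity and $\mathcal{L}_{k+T}=\mathcal{L}_k$, these are the operators in \cite[(26)--(27)]{Hu}. Two facts are immediate. First, $\mathcal{L}_k$ is continuous, and its values are block diagonal and positive definite. Second, $M$ is block diagonal when $X$ is, so \eqref{eq:pred}--\eqref{eq:fuse} say that
\begin{equation}\label{eq:L}
\hat P(k+1)^{-1}=\mathcal{L}_k(\hat P(k)^{-1})\quad\text{whenever }\hat P(k)>0.
\end{equation}

\subsection{Convergence analysis}
A solution shifted by one period is again a solution. Lemma~\ref{lem:forget} therefore compares a solution with its own future, and no fixed point has to be constructed beforehand.

\begin{theorem}\label{th:2}
Let Assumptions~\ref{as:bounds} and \ref{as:per} hold, and let $([C(k)]_{\mathbb{R}_i},A(k))$ be uniformly observable for every $i\in\mathbb{N}$. For each $\vartheta\in\mathbb{T}$ there is a matrix $\hat P^{[\vartheta]}>0$ such that $\hat P(mT+\vartheta)\to\hat P^{[\vartheta]}$ as $m\to\infty$, for every $\hat P(0)\geq0$. More precisely, with the constants \eqref{eq:const},
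\begin{equation}\label{eq:rate}
\|\hat P(k)-\hat P^{[\vartheta]}\|\leq\frac{p_u^2\lambda^{k-k_0}}{p_l(1-\lambda^T)}
\end{equation}
for $k=mT+\vartheta\geq k_0$. The only symmetric positive definite fixed point of $\hat{\mathcal{L}}_\vartheta$ is $(\hat P^{[\vartheta]})^{-1}$.
\end{theorem}

\begin{IEEEproof}
Apply \eqref{eq:forget} with $\hat P'(k)=\hat P(k+T)$. The increments of the sequence $\{\hat P(mT+\vartheta)\}_m$ decay geometrically, so it has a limit $\hat P^{[\vartheta]}$, and summing the increments gives \eqref{eq:rate}. The limit is positive definite by \eqref{eq:lower}, and is the same for all solutions by \eqref{eq:forget}. Its inverse is fixed by $\hat{\mathcal{L}}_\vartheta$, by \eqref{eq:L} and continuity.

Conversely, let $X=\hat{\mathcal{L}}_\vartheta(X)>0$. Start a solution from the block diagonal matrix given by $\hat P(0)^{-1}=\mathcal{L}_{T-1}\circ\dots\circ\mathcal{L}_\vartheta(X)$. By \eqref{eq:L}, $\hat P(mT+\vartheta)^{-1}=\hat{\mathcal{L}}_\vartheta^{m+1}(X)=X$ for all $m\geq0$. Hence $X=(\hat P^{[\vartheta]})^{-1}$.
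\end{IEEEproof}

\begin{remark}
Lemma~\ref{lem:forget} and the proof above take the place of (34)--(63) in \cite{Hu}, together with Lemmas A.2--A.4 there, two further appendix proofs, and the quoted criterion for positive operators. The constant $\lambda$ has the form of Bougerol's contraction factor for translation by a positive definite matrix \cite{Bougerol,Lee}. Tracking the gap $c$ directly avoids any metric or fixed-point theorem.
\end{remark}

\subsection{Closed-loop performance analysis}
By \eqref{eq:err} and \eqref{eq:errhat}, the stacked error $[e_1;\dots;e_N]$ has the transition matrix $F(k)$, $k\geq1$, with blocks
\begin{equation}\label{eq:F}
F_{ij}(k)=P_i(k+1)\bar P_i(k+1)^{-1}A(k)W_{ij}(k).
\end{equation}
This is the matrix in \cite[(66), (69)]{Hu}. It is a continuous function of $\hat P(k-1)$, and the function depends only on $k$ modulo $T$. Under the hypotheses of Theorem~\ref{th:2}, $F(mT+\vartheta)$ thus tends to a limit $F^{[\vartheta]}$ common to all solutions. We read the superscript modulo $T$.

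\begin{theorem}\label{th:3}
Under the hypotheses of Theorem~\ref{th:2}, for every $\vartheta\in\mathbb{T}$,
\begin{equation}\label{eq:rho}
\rho\big(F^{[\vartheta+T-1]}\cdots F^{[\vartheta]}\big)\leq\lambda^{T/2}<1.
\end{equation}
\end{theorem}

\begin{IEEEproof}
Use the solution with $\hat P(0)=\hat P^{[0]}$. It is $T$-periodic by Theorem~\ref{th:2}, so $F(k)=F^{[k]}$ for $k\geq1$. Fix $\kappa\geq k_0$ congruent to $\vartheta$ modulo $T$, and let $u(k+1)=F(k)u(k)$ start from any real vector $u(\kappa)$.

Suppose that the blocks of $u(k)$ satisfy $u_j(k)u_j(k)\tp\leq cP_j(k)$ for all $j$. Some $c$ has this property at $k=\kappa$. Omitting the time argument $k+1$, we get
\begin{align*}
u_iu_i\tp&\leq cP_i\bar P_i^{-1}A(k)\hat P_i(k)A(k)\tp\bar P_i^{-1}P_i\\
&\leq\lambda cP_i\bar P_i^{-1}P_i\leq\lambda cP_i,
\end{align*}
using Lemma~\ref{lem:ci}(i), then \eqref{eq:lambda}, then $\bar P_i^{-1}\leq P_i^{-1}$. As the matrices $P_i(k)$ are periodic, induction gives $\|u(\kappa+mT)\|=O(\lambda^{mT/2})$. Taking for $u(\kappa)$ the real and imaginary parts of any eigenvector of the product in \eqref{eq:rho} proves the bound.
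\end{IEEEproof}

Weighting the noise-free error by the filter's own covariance is a known device for this filter \cite{Battistelli}. Here it needs no estimate beyond \eqref{eq:lambda}.

\begin{remark}\label{rem:noloops}
Self-loops are used only in Lemma~\ref{lem:route}, so all three theorems hold on any graph sequence that satisfies the conclusion of that lemma. In fact, under Assumptions~\ref{as:bounds} and \ref{as:per} and on arbitrary graphs, one bounded solution $\hat P$ is enough for convergence, uniqueness and Schur stability. The step \eqref{eq:step} uses only the bound on $\hat P$, so every other solution is bounded too. Lemma~\ref{lem:forget} then applies to each pair, with $k_0=1$ and $p_u$ depending on the pair. The proofs of Theorems~\ref{th:2} and \ref{th:3} go through with these constants. Boundedness is of course also necessary for convergence.
\end{remark}

\section{An Example}\label{sec:ex}
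We show why the self-loop convention has to be stated. Take two nodes whose only edges are $(1,2)$ and $(2,1)$, both of weight one. Let $Q=I$, $R_1=R_2=1$ and
\[
A=\begin{bmatrix}0&1\\1&0\end{bmatrix},\quad C_1=\begin{bmatrix}1&0\end{bmatrix},\quad C_2=\begin{bmatrix}0&1\end{bmatrix}.
\]
Assumptions~\ref{as:bounds} and \ref{as:per} hold with $T=1$. The observability condition holds at both nodes, since $\mathbb{R}_1=\mathbb{R}_2=\{1,2\}$ and $[C_1;C_2]=I$.

Start from $\hat P_1(0)=\hat P_2(0)=I$, so that all covariances stay diagonal. Fusion gives $\hat P_1(k)=P_2(k)$ and $\hat P_2(k)=P_1(k)$. Node 2 does not measure the first coordinate, and node 1 does not measure the second. Hence
\begin{align*}
[\hat P_1(k)]_{11}&=[\hat P_2(k-1)]_{22}+1,\\
[\hat P_2(k)]_{22}&=[\hat P_1(k-1)]_{11}+1.
\end{align*}
Both entries equal $k+1$, and the covariances diverge. If each node instead gives its own estimate a fixed weight in $(0,1)$, Theorems~\ref{th:1}--\ref{th:3} apply.

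\section{Conclusion}
Under the hypotheses of \cite{Hu}, with self-loops made explicit, the three theorems of that paper follow from two opposite bounds on the prediction step, $\gamma\bar P_i\leq A\hat P_iA\tp\leq\lambda\bar P_i$. The left bound carries information along routes and gives nodewise stability. The right bound, available once all nodes are stable, shrinks the gap between any two solutions. For periodic systems it gives convergence, uniqueness and closed-loop stability with geometric rates.

\section*{Appendix}
\setcounter{lemma}{0}
\renewcommand{\thelemma}{A.\arabic{lemma}}
The first lemma uses the growing-set argument familiar from consensus theory (see, e.g., \cite{Blondel}). The second is the known consistency of CI \cite{Julier,Battistelli}. Proofs are included for completeness.

\begin{lemma}\label{lem:route}
For each node $i$ there is an integer $d\geq0$ such that a route from $j$ to $i$ over $[t,k]$ exists whenever $j\in\mathbb{R}_i$, $t\geq1$ and $k-t\geq d$.
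\end{lemma}

\begin{IEEEproof}
Choose a window length $\nu$ that works for all $j\in\mathbb{R}_i$, and put $d=N\nu$. Let $B(t-1)=\{j\}$, and let $B(\tau)$ be the set of endpoints of routes from $j$ over $[t,\tau]$. Self-loops make these sets nondecreasing. Among the $N+1$ nonempty sets $B(t-1+m\nu)$, $0\leq m\leq N$, two consecutive ones must therefore equal the same set $B$. No edge leaves $B$ during the $\nu$ steps between them. The union of those $\nu$ graphs contains a path from $j\in B$ to $i$, so $i\in B\subset B(k)$.
\end{IEEEproof}

\begin{lemma}\label{lem:ci}
(i) Let $k\geq1$, and let the random or deterministic vectors $u_j$ satisfy $\E[u_ju_j\tp]\leq cP_j(k)$ for all $j$. Then $\hat u_i=\sum_jW_{ij}(k)u_j$ satisfies $\E[\hat u_i\hat u_i\tp]\leq c\hat P_i(k)$.

(ii) For a filter initialized as in Step 0, $\E[\hat e_i(k)\hat e_i(k)\tp]\leq\hat P_i(k)$ for all $i\in\mathbb{N}$ and $k\geq0$.
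\end{lemma}

\begin{IEEEproof}
We omit the argument $k$. (i) Put $b_j=P_j^{-1}u_j$ and $b=\sum_j\pi_{ji}b_j$, so that $\hat u_i=\hat P_ib$. Convexity of the square gives $bb\tp\leq\sum_j\pi_{ji}b_jb_j\tp$. Hence $\E[bb\tp]\leq c\sum_j\pi_{ji}P_j^{-1}=c\hat P_i^{-1}$. Now multiply by $\hat P_i$ on both sides.

(ii) The claim holds at time $0$. Assume it at time $k-1$. The vectors $\hat e_i(k-1)$, $w(k-1)$ and $v_i(k)$ are uncorrelated, so \eqref{eq:err} gives $\E[e_ie_i\tp]\leq P_i(\bar P_i^{-1}+\Omega_i)P_i=P_i$ for all $i$. Apply (i) with $c=1$ to \eqref{eq:errhat}.
\end{IEEEproof}

\end{document}
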